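\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ba}{\bar a}
\newcommand{\bA}{\bar A}
\newcommand{\bX}{\bar X}

\title{\bf A Short Derivation of the Efficient Score for Time-Varying Treatment Effects in Mobile Health with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile health treatments are often studied in micro-randomized trials, which randomize the same person many times and record a short-term outcome after each randomization. For binary outcomes, Qian, Yoo, Klasnja, Almirall and Murphy obtained the semiparametric efficient score for a log relative risk that is conditional on the full history. Their derivation orthogonalizes six families of nuisance scores and takes twenty lemmas. We prove the same theorem from two short lemmas. The first differentiates the relative risk restriction along a submodel. The second observes that if a linear tilt of the outcome distribution preserves the relative risk to first order, then it preserves it exactly. The proof allows for unavailability and delayed effects, covers both known and unknown randomization probabilities, and imposes no boundedness conditions.
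\end{abstract}

\section{Introduction}
\label{sec:introduction}

A phone can prompt its owner to act many times over the course of a study. To learn whether such prompts work, investigators run micro-randomized trials (MRTs), in which the decision to prompt is randomized afresh at every opportunity \citep{klasnja2015}. The outcome that follows each decision is often binary, and the effect of the prompt can then be measured by a relative risk.

\citet{qian2021} developed estimators for this setting. Their starting point, Theorem 1 of their paper, gives the semiparametric efficient score for a log-linear model of the relative risk given the full history. That theorem supplies the efficiency claim for their conditional estimator and the template for their marginal estimator. It is also the result whose proof is long. Their other two theorems concern asymptotic normality, which follows quickly from the theory of estimating equations, and we do not revisit them.

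In this paper we give a short, self-contained proof of their Theorem 1. The idea is to regard each history as indexing a $2\times2$ table of treatment by outcome. The log relative risk of one table has a familiar influence function. The efficient score is the sum of these functions over time, each multiplied by its covariate vector and divided by its variance. Once the score is written in this way, its two defining properties can be checked directly.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Micro-randomized trials}

Three features of an MRT matter for an efficiency calculation. A participant may be unavailable at a given time, in which case no treatment is given. The randomization probability may depend on everything observed so far. Finally, a treatment may affect all later covariates, availability indicators and outcomes. We keep all three features. The randomization probabilities are known by design, but the model of \citet{qian2021} leaves them unspecified for the purpose of computing the bound. We treat both cases together.

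\subsection{Related literature and our contribution}

The proof in \citet{qian2021} adapts the analysis of structural nested mean models by \citet{robins1994}, and is written for participants who are always available. It changes variables from the outcome to a residual, splits the nuisance tangent space at each time into six parts, orthogonalizes the parts using adjoint operators, and projects onto their complements in turn. It takes the form of two of the parts from Robins's proof.

For a single time point, the efficient score is given by \citet[Theorem 3.1]{richardson2017}; see also \citet{tchetgen2013}. \citet{ai2012}, extending \citet{chamberlain1992}, compute bounds for general sequential moment restrictions that contain unknown functions. The present model is of that type, so one could obtain its bound by specializing their theory, at the cost of importing its proof and its regularity conditions. \citet{cheng2026} derive a bound for marginal excursion effects, under working assumptions that restrict how earlier treatments influence later variables. No such restriction is made here.

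The tools we use are standard. Differentiating a restriction along submodels is the approach of \citet{newey1990} and \citet{severini2001}. Splitting a score into increments and realizing bounded scores by linear tilts are textbook devices \citep{vaart1998,tsiatis2006}. The view that an efficient score should be built from those features of an unrestricted problem that the model constrains is advocated by \citet{frangakis2020}. Our contribution is to assemble these tools into a complete proof for the longitudinal model that needs no parameterization of the nuisance, no change of variables, no orthogonalization and no earlier efficiency theorem.

\section{Definition and assumptions}
\label{sec:definition}

\subsection{Notation and observed data}

One participant contributes $O=(X_1,A_1,\ldots,X_T,A_T,X_{T+1})$, with law $P_0$. Here $X_t$ is a random vector and $A_t\in\{0,1\}$ is a treatment. Writing $\bA_t=(A_1,\ldots,A_t)$, and similarly for other variables, the history is $H_t=(\bX_t,\bA_{t-1})$. One coordinate of $X_t$ is the availability indicator $I_t$, and $I_t=0$ forces $A_t=0$. The outcome $Y_t\in\{0,1\}$ is a known function of $X_{t+1}$; \citet{qian2021} call it $Y_{t,1}$. Let $p_t=p_t(H_t)=P_0(A_t=1\mid H_t)$, and on the event $\{I_t=1\}$ define the two risks
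\[
m_t(a)=E(Y_t\mid H_t,A_t=a),\qquad a=0,1.
\]
Expectations without a subscript refer to $P_0$, and identities between random variables hold almost surely.

\subsection{Potential outcomes and the model}

Let $X_t(\ba_{t-1})$ and $A_t(\ba_{t-1})$ be the potential values of $X_t$ and $A_t$ under earlier treatments $\ba_{t-1}$. The assumptions are those of \citet{qian2021}.

\begin{assumption}[Consistency]\label{as:consistency}
$X_t=X_t(\bA_{t-1})$ and $A_t=A_t(\bA_{t-1})$ for every $t$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:positivity}
$0<p_t<1$ on $\{I_t=1\}$.
\end{assumption}

\begin{assumption}[Sequential ignorability]\label{as:ignorability}
Given $H_t$, the treatment $A_t$ is independent of the collection of all $X_j(\ba_{j-1})$ and $A_j(\ba_{j-1})$ with $j>t$.
\end{assumption}

Let $f_t=f(H_t)\in\mathbb R^p$ for a known function $f$. The model consists of the laws of $O$ that arise under Assumptions \ref{as:consistency}--\ref{as:ignorability} and satisfy, for some $\psi\in\mathbb R^p$,
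\begin{equation}\label{eq:model}
\log m_t(1)-\log m_t(0)=f_t^\top\psi\quad\text{on }\{I_t=1\},\qquad 1\le t\le T.
\end{equation}
In particular, both risks are positive. Assumptions \ref{as:consistency} and \ref{as:ignorability} do not restrict the law of $O$ (Appendix \ref{app:facts}), so membership in the model is decided by positivity and \eqref{eq:model}. We say that \emph{the design is known} when the model also fixes the functions $p_t(\cdot)$.

\subsection{Scores}
\label{subsec:scores}

We use the usual definitions \citep[Chapter 25]{vaart1998}. A \emph{submodel} is a curve $\theta\mapsto(P_\theta,\psi_\theta)$ in the model that passes through the truth $(P_0,\psi)$ at $\theta=0$, such that $\psi_\theta$ has a derivative $\dot\psi$ at $0$ and the densities $q_\theta$ of $P_\theta$ with respect to some probability measure $\nu$ satisfy
\begin{equation}\label{eq:dqm}
\theta^{-1}(q_\theta^{1/2}-q_0^{1/2})\longrightarrow \tfrac12\,s\,q_0^{1/2}\quad\text{in }L^2(\nu).
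\end{equation}
The function $s$ is the \emph{score} of the submodel. It lies in $L^2(P_0)$ and has mean zero. The \emph{nuisance tangent space} $\Lambda$ is the closed linear span of the scores of submodels with $\psi_\theta\equiv\psi$. A \emph{score for $\psi$} is a vector $S_\psi$ whose $j$th entry is the score of a submodel with $\dot\psi$ equal to the $j$th unit vector. The \emph{efficient score} is $S_\psi-\Pi(S_\psi\mid\Lambda)$, where $\Pi$ denotes entrywise orthogonal projection in $L^2(P_0)$.

\section{The semiparametric efficient score}
\label{sec:score}

\begin{theorem}[\citealp{qian2021}, Theorem 1]\label{thm:main}
In the model given by \eqref{eq:model} and Assumptions \ref{as:consistency}--\ref{as:ignorability}, whether or not the design is known, the efficient score for $\psi$ is
\begin{equation}\label{eq:score}
S_{\eff}=\sum_{t=1}^T I_t\,e^{-A_tf_t^\top\psi}\bigl(Y_t-e^{\mu_t+A_tf_t^\top\psi}\bigr)K_t\,(A_t-p_t)\,f_t,
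\end{equation}
where $\mu_t=\log m_t(0)$ and
\[
K_t=\frac{e^{f_t^\top\psi}}{e^{f_t^\top\psi}(1-e^{\mu_t})p_t+(1-e^{\mu_t+f_t^\top\psi})(1-p_t)}.
\]
More precisely, every submodel satisfies
\begin{equation}\label{eq:projection}
s-\Pi(s\mid\Lambda)=\dot\psi^\top S_{\eff}.
\end{equation}
\end{theorem}

A summand of \eqref{eq:score} is read as zero when $I_t=0$, and also in the degenerate case $m_t(0)=m_t(1)=1$, where the residual vanishes and $K_t$ is undefined.

The proof, given in Appendix \ref{app:proof}, works with a simpler form of \eqref{eq:score}. Put
\[
Z_t=\frac{A_t-p_t}{p_t(1-p_t)}\Bigl\{\frac{Y_t}{m_t(A_t)}-1\Bigr\}\ \text{ if }I_t=1,\qquad Z_t=0\ \text{ if }I_t=0,
\]
and let $v_t=E(Z_t^2\mid H_t)$. On $\{I_t=1\}$,
\[
v_t=\frac{1-m_t(1)}{p_t\,m_t(1)}+\frac{1-m_t(0)}{(1-p_t)\,m_t(0)}.
\]
These are the influence function and the asymptotic variance of the empirical log relative risk in a $2\times2$ table \citep[cf.][]{katz1978}. Since $e^{f_t^\top\psi}=m_t(1)/m_t(0)$, we have
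\[
e^{-A_tf_t^\top\psi}\{Y_t-m_t(A_t)\}=m_t(0)\Bigl\{\frac{Y_t}{m_t(A_t)}-1\Bigr\},
\qquad K_t^{-1}=p_t(1-p_t)\,m_t(0)\,v_t.
\]
Hence, with a quotient by $v_t$ read as zero when $v_t=0$,
\begin{equation}\label{eq:weighted}
S_{\eff}=\sum_{t=1}^T\frac{f_tZ_t}{v_t}.
\end{equation}

\begin{remark}
The summands in \eqref{eq:weighted} are martingale differences, so the efficient information is $E(S_{\eff}S_{\eff}^\top)=\sum_tE(f_tf_t^\top/v_t)$. When this matrix is nonsingular, its inverse is the efficiency bound referred to in Theorem 2 of \citet{qian2021}.
\end{remark}

\begin{remark}
Identity \eqref{eq:projection} needs no moment condition on $f_t$ and no uniform bounds on $p_t$ or the risks. To speak of an efficient score at all presupposes, here as in \citet{qian2021}, that a score for $\psi$ exists. It does, for example, when $f$ is bounded and the risks are bounded away from one: multiply each $m_t(1)$ by $\exp(\theta f_t^\top\dot\psi)$ and leave the other factors of the likelihood alone. By \eqref{eq:projection}, all choices of $S_\psi$ give the same efficient score.
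\end{remark}

\section{Discussion}
\label{sec:discussion}

The proof is short because the restriction $m_t(1)=e^{f_t^\top\psi}m_t(0)$ involves a single factor of the likelihood and is linear in that factor. The nuisance submodels that we need can therefore be straight lines. They stay in the model automatically, so the dependence between the ranges of the relative risk and the baseline risk, discussed by \citet{richardson2017}, never has to be handled.

Conditioning on the full history is essential to the argument. For a marginal excursion effect, each restriction involves several factors of the likelihood, and the contributions of different times need not be orthogonal. We make no claim about the efficiency bound for that problem, for which see \citet{cheng2026}.

\appendix
\numberwithin{equation}{section}

\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

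\subsection{Overview}

For $g\in L^2(P_0)$ define $D_tg=E(Z_tg\mid H_t)$. This is well defined because, given $H_t$, the variable $Z_t$ takes at most four values. It vanishes on $\{I_t=0\}$, and on $\{I_t=1\}$ averaging over $A_t$ gives
\begin{equation}\label{eq:D}
D_tg=\frac{\cov(Y_t,g\mid H_t,A_t=1)}{m_t(1)}-\frac{\cov(Y_t,g\mid H_t,A_t=0)}{m_t(0)}.
\end{equation}
The first lemma says that $D_t$ measures the change in the log relative risk. The second says that a direction producing no such change is a nuisance direction.

\begin{lemma}\label{lem:necessary}
Every submodel satisfies $D_ts=I_tf_t^\top\dot\psi$ for all $t$. If the design is known, it also satisfies $E(s\mid H_t,A_t)=E(s\mid H_t)$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:sufficient}
Let $g\in L^2(P_0)$ have mean zero and satisfy $D_tg=0$ for all $t$. If the design is known, suppose also that $E(g\mid H_t,A_t)=E(g\mid H_t)$ for all $t$. Then $g\in\Lambda$.
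\end{lemma}

Section \ref{app:main} deduces the theorem, and Section \ref{app:lemmas} proves the lemmas.

\subsection{Proof of Theorem \ref{thm:main} from the two lemmas}
\label{app:main}

\begin{proof}
Fix a submodel, and set $c_t=D_ts/v_t$ and $r=\sum_tc_tZ_t$. By Lemma \ref{lem:necessary} and \eqref{eq:weighted}, $r=\dot\psi^\top S_{\eff}$. The conditional Cauchy--Schwarz inequality gives $(D_ts)^2\le v_tE(s^2\mid H_t)$. Therefore $c_tv_t=D_ts$ even where $v_t=0$, and $E(c_t^2Z_t^2)\le E(s^2)<\infty$. To prove \eqref{eq:projection} we must show that $r\perp\Lambda$ and $s-r\in\Lambda$.

First, let $u$ be the score of a submodel with $\psi_\theta\equiv\psi$. Lemma \ref{lem:necessary} gives $D_tu=0$, so $E(ru)=\sum_tE(c_tD_tu)=0$. Hence $r\perp\Lambda$.

Second, each $Z_t$ is a function of $H_{t+1}$ and has mean zero given $(H_t,A_t)$. It follows that $E(r)=0$, that $E(r\mid H_t,A_t)=\sum_{j<t}c_jZ_j=E(r\mid H_t)$, and that $E(Z_t\,c_jZ_j\mid H_t)=0$ for $j\ne t$. The last identity gives $D_tr=c_tv_t=D_ts$. Together with Lemma \ref{lem:necessary}, these facts show that $g=s-r$ meets the hypotheses of Lemma \ref{lem:sufficient}. Hence $s-r\in\Lambda$.

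This proves \eqref{eq:projection}. Applying it to each entry of $S_\psi$ yields \eqref{eq:score}.
\end{proof}

\subsection{Proofs of the two lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:necessary}]
We use the usual formula for the derivative of a conditional mean, which is verified in Appendix \ref{app:facts}: if $B$ and $V$ are functions of $O$ and $B$ is bounded, then, as a limit in $P_0$-probability,
\begin{equation}\label{eq:derivative}
\frac{d}{d\theta}E_\theta(B\mid V)\Big|_{\theta=0}=\cov(B,s\mid V).
\end{equation}
Take $B=Y_t$ and $V=(H_t,A_t)$. By positivity, the formula applies to each treatment arm on $\{I_t=1\}$. So, by \eqref{eq:D}, the left side of \eqref{eq:model} has derivative $D_ts$ along the submodel, while the right side has derivative $f_t^\top\dot\psi$.

If the design is known, take $B=A_t$ and $V=H_t$ to get $\cov(A_t,s\mid H_t)=0$. Because $A_t$ is binary, this is the second claim.
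\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
List the data in the order $X_1,A_1,Y_1,X_2,\ldots,A_T,Y_T,X_{T+1}$, and factor $P_0$ into the conditional laws of each entry $W$ given its predecessors $V$. The increments
\[
g_W=E(g\mid V,W)-E(g\mid V)
\]
sum to $g$, so it suffices to show that each of them lies in $\Lambda$.

Suppose $b=b(V,W)$ is bounded and $E(b\mid V)=0$. For small $\theta$, the tilt $dP_\theta=(1+\theta b)\,dP_0$ is a probability law with the same null sets as $P_0$, so it satisfies positivity. It changes only the factor belonging to $W$. It satisfies \eqref{eq:dqm} with score $b$, because $(1+\theta b)^{1/2}=1+\theta b/2+O(\theta^2)$ uniformly. Thus $b\in\Lambda$ provided that the tilt preserves the relative risks and, when the design is known, the functions $p_t(\cdot)$.

\emph{Case 1: $W$ is $X_t$ or $A_t$.} If $W=A_t$ and the design is known, then $g_W=0$ by hypothesis. Otherwise every $b$ as above lies in $\Lambda$, since the tilt changes no risk. Truncating $g_W$ and subtracting the conditional mean given $V$ produces such functions $b$ converging to $g_W$ in $L^2(P_0)$.

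\emph{Case 2: $W=Y_t$.} Here $V$ carries the same information as $(H_t,A_t)$. Write $g_W=h(H_t,A_t,Y_t)$ with $h$ real-valued, and take
\[
b=\chi_k\,g_W,\qquad \chi_k=\indic\Bigl\{\max_{a,y\in\{0,1\}}|h(H_t,a,y)|\le k\Bigr\}.
\]
Since $\chi_k$ depends only on $H_t$, on $\{I_t=1\}$ the tilt changes $m_t(a)$ to
\[
E\{Y_t(1+\theta b)\mid H_t,A_t=a\}
=m_t(a)\Bigl\{1+\theta\chi_k\,\frac{\cov(Y_t,g\mid H_t,A_t=a)}{m_t(a)}\Bigr\}.
\]
By \eqref{eq:D} and $D_tg=0$, the factor in braces is the same for $a=0$ and $a=1$. The relative risk is therefore unchanged, and $b\in\Lambda$. As $k\to\infty$, $b\to g_W$ in $L^2(P_0)$ by dominated convergence.

In both cases $g_W\in\Lambda$, because $\Lambda$ is closed.
\end{proof}

\section{Two standard facts used above}
\label{app:facts}

We include both verifications so that the proof depends on no outside result.

\paragraph{Formula \eqref{eq:derivative}.}
Multiplying \eqref{eq:dqm} by $q_\theta^{1/2}+q_0^{1/2}$ and applying the Cauchy--Schwarz inequality shows that $(q_\theta-q_0)/\theta\to sq_0$ in $L^1(\nu)$. Bayes' formula reads
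\[
E_\theta(B\mid V)=E_\nu(Bq_\theta\mid V)\big/E_\nu(q_\theta\mid V).
\]
Conditional expectation is a contraction in $L^1(\nu)$. So the numerator and denominator are differentiable at $0$ in $L^1(\nu)$, and hence in $P_0$-probability. Their derivatives are $E(Bs\mid V)\,w$ and $E(s\mid V)\,w$, where $w=E_\nu(q_0\mid V)$ is positive $P_0$-almost surely. The quotient rule gives \eqref{eq:derivative}. It does no harm that Bayes' formula and \eqref{eq:model} hold along the submodel only outside $P_\theta$-null sets: the $P_0$-probability of such a set is at most $\int|q_\theta-q_0|\,d\nu$, which tends to zero.

\paragraph{Assumptions \ref{as:consistency} and \ref{as:ignorability} do not restrict the law of $O$.}
This is well known; see, for example, \citet{gill2001}. Any law of $O$ can be generated from independent uniform variables $U_t,U_t'$ by a recursion
\[
X_t=F_t(\bX_{t-1},\bA_{t-1},U_t),\qquad A_t=\indic\{U_t'\le p_t(\bX_t,\bA_{t-1})\},
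\]
with measurable $F_t$. Define the potential values by running the same recursion with $\ba_{t-1}$ in place of $\bA_{t-1}$ on the right sides. Consistency holds by induction on $t$. The treatment $A_t$ is a function of $(H_t,U_t')$, and $U_t'$ enters neither $H_t$ nor any potential value with index $j>t$. This gives sequential ignorability.

\end{document}
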